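\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\!\top}}
\newcommand{\DM}{\Delta M}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\begin{document}
\begin{center}
{\Large\bfseries Finitely many query-independent gradient steps\\[2pt]
cover RoPE--softmax attention at every score scale.\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{2pt}
\begin{abstract}
\noindent We strengthen the exact gradient-step representation of RoPE--softmax attention
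so that its matrices can be reused. For any bank of $N$ keys of width $d$, we obtain a
dictionary of $O_d\bigl((N\Lambda/\eps)^{d/2}\bigr)$ fixed quadratic objectives, where
$\Lambda=\log(2\min\{N,1/\eps\})$. A query at any position selects one by an affine argmax.
Its output then has an exact effective-weight representation whose positive coefficients
lie within $O(\sqrt\eps)$ of the fixed ones in $\ell_1$. The unit gradient step on the fixed
objective reproduces that output to within $\eps$ times the diameter of the values.
The size bound involves no norm of a weight, key or query, and no temperature.
For a layer of $G$ heads and total width $d$, we prove that
$\Omega_d\bigl((N/\eps)^{d/2}\Lambda^G\bigr)$ affine readouts on convex cells can be
necessary. The upper bound is therefore optimal over layers of total width $d$,
including its logarithm. For a single head it is optimal up to a factor
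$O_d(\Lambda^{d/2-1})$.
\end{abstract}

\section{Contribution and relation to earlier representations}
Huang, Chlon and Chlon \cite[Theorem~1]{source} write a RoPE--softmax head exactly as
$y_i=\mu_i+u_i\T\DM_i$, with $\DM_i$ a unit gradient step. Each query has its own objective
and its own matrix. They show that one affine readout cannot be exact for all queries
of a nonconstant head, and they express the error of reusing a matrix as a sum over tokens.
Their results do not bound the number of matrices needed to make that error small.

We keep the exact identity and anchor it at a finite set of attention patterns determined
by the keys. Freezing its coefficients then costs at most $\eps$ for every query
(Theorem~\ref{thm:main}), and the frozen matrices are gradient steps on objectives that
contain no query (Corollary~\ref{cor:step}). Theorem~\ref{thm:lower} gives the lower bound.
The new content is the number of anchors and its optimality.

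The algebra at one anchor comes from earlier work. The divided-difference factorisation is
that of \cite{source}. The identity bounding a linearisation error by a Kullback--Leibler
divergence is due to Huang, Chlon, Gutin and Chlon \cite[Section~3.2]{followup}, who use it
to certify a given edit. If query norm times key norm is at most $R\ge1$, classical polyhedral
approximation \cite{dudley,bronshtein}, applied to the log normaliser, supplies
$O_d((R/\eps)^{d/2})$ anchors. The attention coresets of \cite{liberty} also depend on $R$.
Su and Liu \cite{suliu} obtain affine estimates inside hard-attention cells, at a margin from
their boundaries. Our bound needs neither $R$ nor a margin. Huang and Chen \cite{huangchen}
treat arbitrary temperatures in fixed dimension for a different problem, the time to
evaluate a batch of queries.

The proof counts attention patterns that are far apart in Hellinger distance. Each such
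pattern either has a neighbourhood of substantial Fisher volume, or lies next to a place
where tokens of small weight rise steeply. We count both kinds with Matou\v{s}ek's shallow
cuttings \cite{matousek}, and then obtain the anchors from Helly's theorem.

\section{Exact effective weights from a finite dictionary}
\subsection{Rotated queries and a fixed bank}
We use the head of \cite{source}. Inputs are columns $x_i\in\R^m$, and the rows
$q_i,k_j\in\R^d$ and $v_j\in\R^r$ are arbitrary affine projections of the inputs. RoPE
\cite{su} acts at position $p$ by an orthogonal matrix $R(p)$ made of planar rotations, so
$d$ is even. With $q_i=x_i\T W_q+b_q$, put
\begin{equation}
u_i=\begin{pmatrix}x_i\\1\end{pmatrix},\qquad
L_i=\frac1{\sqrt d}\begin{pmatrix}W_q\\b_q\end{pmatrix}R(p_i)\T,\qquad
z_i=L_i\T u_i,\qquad
\kappa_j=R(p_j)k_j\T .
\end{equation}
Fix a bank $j=1,\dots,N$, such as a cached prefix. For $z\in\R^d$ define
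\begin{equation}
s_j(z)=z\T\kappa_j,\qquad Z(z)=\sum_je^{s_j(z)},\qquad
P_j(z)=\frac{e^{s_j(z)}}{Z(z)} .
\label{eq:softmax}
\end{equation}
The output is $y_i=\sum_jP_j(z_i)v_j$. Both the content and the position of the query enter
through $z_i$. A bounded set of inputs gives a bounded set of vectors $z_i$ over all positions.
Let $\widehat L_i$ be $L_i$ with the column $(0,\dots,0,1)\T$ appended, so that
$\widehat L_i\T u_i=(z_i\T,1)\T$. For any norm on the values, write
$\operatorname{diam}(v)=\max_{j,l}\norm{v_j-v_l}$.

\subsection{The divided difference at an anchor}
An \emph{anchor} is a probability vector $\pi$ on the bank. For positive $\pi$, define
\begin{equation}
\begin{gathered}
\mu_\pi=\sum_j\pi_jv_j,\qquad
\lambda_\pi(z)=\sum_j\pi_j\bigl(s_j(z)-\log\pi_j\bigr),\\
f_j^\pi=\begin{pmatrix}\kappa_j\\-\log\pi_j\end{pmatrix}
-\sum_l\pi_l\begin{pmatrix}\kappa_l\\-\log\pi_l\end{pmatrix},\qquad
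T_\pi=\sum_j\pi_jf_j^\pi(v_j-\mu_\pi).
\end{gathered}
\label{eq:anchor}
\end{equation}
The matrix $T_\pi\in\R^{(d+1)\times r}$ involves no query and no query position.
The function $\lambda_\pi$ is affine, and
\begin{equation}
\log Z(z)-\lambda_\pi(z)=\KL(\pi\Vert P(z)).
\label{eq:kl}
\end{equation}
The features in input coordinates are $a_{ij}^\pi=\widehat L_if_j^\pi$. As in \cite{source},
let $\rho(s)=\int_0^1e^{ts}\dd t$, so that $e^s-1=s\rho(s)$.

\begin{theorem}[Exact representation with reusable weights]
\label{thm:main}
Fix the keys, a bounded set $\mathcal Z\subset\R^d$, and $0<\eps\le1$. Put
$\Lambda=\log(2\min\{N,1/\eps\})$. There is a set $\Pi$ of positive anchors, independent of
the values, with
\begin{equation}
\boxed{\quad|\Pi|\le C_d\,(N\Lambda/\eps)^{d/2},\quad}
\label{eq:size}
\end{equation}
where $C_d$ depends only on $d$, such that the following holds. For any query with
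$z_i\in\mathcal Z$, let $\pi\in\Pi$ maximise $\lambda_\pi(z_i)$, and put
$D_i=\log Z(z_i)-\lambda_\pi(z_i)$. Then $0\le D_i\le\eps$, and exactly
\begin{equation}
\boxed{\quad c_{ij}=\pi_je^{-D_i}\rho(u_i\T a_{ij}^\pi),\qquad
\DM_i=\sum_jc_{ij}a_{ij}^\pi(v_j-\mu_\pi),\qquad
y_i=\mu_\pi+u_i\T\DM_i.\quad}
\label{eq:identity}
\end{equation}
The coefficients satisfy $c_{ij}>0$, $\sum_jc_{ij}\le1$ and
$\sum_j|c_{ij}-\pi_j|\le\eps+\sqrt{2\eps}$. Replacing them by $\pi_j$ turns $\DM_i$ into
$\widehat L_iT_\pi$, and
\begin{equation}
\boxed{\quad\bigl\lVert y_i-\mu_\pi-u_i\T\widehat L_iT_\pi\bigr\rVert
\le\eps\operatorname{diam}(v).\quad}
\label{eq:reuse}
\end{equation}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:cover}, used with $\eps/2$, gives a set of anchors of size
\eqref{eq:size} such that every $z\in\R^d$ has $\KL(\pi\Vert P(z))\le\eps/2$ for one of them.
Mix each with a sufficiently small amount of the uniform distribution. The divergence is
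convex in $\pi$, and for uniform $\pi$ it is bounded on $\mathcal Z$. We thus obtain positive
anchors with divergence at most $\eps$ on $\mathcal Z$. By \eqref{eq:kl}, the argmax selects
the smallest divergence, so $0\le D_i\le\eps$.

Drop the index $i$ and put $\sigma_j=u\T a_j^\pi=s_j-\log\pi_j-\lambda_\pi$. Then
$P_j=\pi_je^{\sigma_j-D}$, $\sum_j\pi_j\sigma_j=0$ and $\sum_j\pi_j(v_j-\mu_\pi)=0$. Hence
\[
y-\mu_\pi=e^{-D}\sum_j\pi_j(e^{\sigma_j}-1)(v_j-\mu_\pi)
=\sum_jc_j\sigma_j(v_j-\mu_\pi),
\]
which is \eqref{eq:identity}. Convexity gives $\rho(\sigma)\le(1+e^\sigma)/2$, so
$\sum_jc_j\le(e^{-D}+1)/2\le1$. Since $c_j$ lies between $e^{-D}\pi_j$ and $P_j$,
Pinsker's inequality gives $\norm{c-\pi}_1\le D+\sqrt{2D}$.

Following \cite{followup}, set $g_j=\pi_j\bigl(e^{\sigma_j-D}-1-(\sigma_j-D)\bigr)\ge0$. Then
\begin{equation}
\sum_jg_j=D,\qquad y-\mu_\pi-u\T\widehat LT_\pi=\sum_jg_j(v_j-\mu_\pi),
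\label{eq:residual}
\end{equation}
and \eqref{eq:reuse} follows.
\end{proof}
For uniform $\pi$, identity \eqref{eq:identity} is the representation of \cite{source} with
mean-centred scores. Adding a common number to all scores changes neither the selected
anchor nor our coefficients. By comparison, the original coefficients $\rho(s_j)/Z$ sum to
$(e^t-1)/t$ when every score equals $-t$.

\begin{corollary}[Query-independent unit gradient steps]
\label{cor:step}
For $\pi\in\Pi$ and $B\in\R^{(d+1)\times r}$, let
\begin{equation}
\mathcal E_\pi(B)=\frac12\sum_j\pi_j\norm{(f_j^\pi)\T B-(v_j-\mu_\pi)}_2^2 .
\quad\text{Then}\quad-\nabla\mathcal E_\pi(0)=T_\pi .
\end{equation}
These $|\Pi|$ steps, taken before any query is seen, reproduce the head on all of
$\mathcal Z$ with the error \eqref{eq:reuse}.
\end{corollary}
\begin{proof}
The gradient at zero is $-\sum_j\pi_jf_j^\pi(v_j-\mu_\pi)$. Apply Theorem~\ref{thm:main}.
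\end{proof}
Boundedness of $\mathcal Z$ served only to make the anchors positive. If zeros are allowed,
restrict the sums defining $T_\pi$, $\mathcal E_\pi$ and the other quantities in
\eqref{eq:anchor} to the support of $\pi$, and put $g_j=P_j$ off the support. Then
\eqref{eq:residual} is unchanged, so \eqref{eq:reuse} and Corollary~\ref{cor:step} hold on
the whole of $\R^d$.

The dictionary also applies when a causal query attends to later tokens. Replace the bank by
one token with score $\lambda_\pi(z_i)$ and value $\mu_\pi+u_i\T\widehat L_iT_\pi$. The
logistic function is $\frac14$-Lipschitz, so the bank's share of attention changes by at most
$\eps/4$. The output changes by at most $5\eps/4$ times the diameter of all attended values.

\section{Attention patterns can be counted without a score bound}
Put $h=d/2$. The notation $A\lesssim B$ means $A\le CB$ with $C$ depending only on the
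dimension. In Sections~\ref{sec:count}--\ref{sec:pack} we allow affine scores
$s_j(z)=z\T\kappa_j+b_j$ in \eqref{eq:softmax}. Define
\[
H(z,z')=\bigl\lVert\sqrt{P(z)}-\sqrt{P(z')}\bigr\rVert_2,
\qquad\text{so that}\qquad H(z,z')^2\le\KL(P(z)\Vert P(z')).
\]
A set is \emph{$\delta$-separated} if its pairwise $H$-distances exceed $\delta$. We write
$t_{(1)}\le t_{(2)}\le\cdots$ for the sorted entries of a vector $t$.

\subsection{Three counts for affine functions}
\label{sec:count}
We use the shallow cutting lemma \cite{matousek} in the following form. Given $N$ nonvertical
hyperplanes in general position in $\R^k$ and $1\le n\le N$, the points lying below at most
$n$ of them can be covered by $O_k((N/n)^{\lfloor k/2\rfloor})$ possibly unbounded simplices,
each with interior crossed by at most $n$ of the hyperplanes.

In this subsection, $\ell_1,\dots,\ell_N$ are arbitrary affine functions on $\R^k$.

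\begin{lemma}[Short lists]
\label{lem:lists}
For $1\le n\le N$ there are $\lesssim(N/n)^{\lfloor k/2\rfloor}$ lists of at most $3n$ indices
such that every set $\{j:\ell_j(x)\ge0\}$ of size at most $n$ lies in one of the lists.
\end{lemma}
\begin{proof}
The case $k\le1$ is immediate. Otherwise choose a witness $x$ for each such set. After adding
a small positive constant to each $\ell_j$, the sets are unchanged and no function vanishes
at a witness. We may therefore perturb into general position.

Move one witness to the origin and include its set in every list. The remaining inequalities
have the form $\beta_j\T x\ge1$. Treat the other witnesses in two groups, according to the
sign of $x_k$. After division by $|x_k|$, the inequality says that
$(x_1,\dots,x_{k-1},1)/|x_k|$ lies below a nonvertical hyperplane. Apply the shallow cutting
lemma. For each simplex containing a witness, list that witness's set and the hyperplanes
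crossing the simplex.
\end{proof}

The next bound is a version of the Clarkson--Shor count \cite{clarkson} with a separate
depth for each hyperplane.

\begin{lemma}[Intersections at several depths]
\label{lem:count}
Fix $a\le k$, levels $\theta_1\le\dots\le\theta_a$, and $\nu_1,\dots,\nu_a\ge1$. Consider the
tuples $(j_1,\dots,j_a)$ with linearly independent gradients for which some $x$ satisfies
\[
\ell_{j_i}(x)=\theta_i,\qquad\#\{j:\ell_j(x)\ge\theta_i\}\le\nu_i\qquad(1\le i\le a).
\]
Their number is $\lesssim N^{\lfloor k/2\rfloor}\prod_{i\le a,\ i\equiv k\,(\mathrm{mod}\,2)}\nu_i$.
\end{lemma}
\begin{proof}
Induct on $a$; for $a=0$ there is one tuple. We may assume that $\nu_1$ is an integer at most
$N$. Every index of a tuple belongs to $\{j:\ell_j(x)\ge\theta_1\}$. By Lemma~\ref{lem:lists},
the tuple lies in one of $\lesssim(N/\nu_1)^{\lfloor k/2\rfloor}$ lists of size at most
$3\nu_1$. Choose the list and its member $j_1$. Apply the induction hypothesis to the listed
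functions on the hyperplane $\ell_{j_1}=\theta_1$. The total exponent of $\nu_1$ is
$1+\lfloor(k-1)/2\rfloor-\lfloor k/2\rfloor$, which is $1$ for odd $k$ and $0$ for even $k$.
\end{proof}

For the third count, let $\psi:\R\to(0,\infty)$ be an increasing homeomorphism and put
$\Psi_j=\psi\circ\ell_j$. A \emph{wall} is a labelled hyperplane $\{\Psi_j=t\}$. We measure
walls by counting $j$ and integrating $\mathrm dt$. For a nonempty closed convex set $X$, let
$\mathcal N_a(t_1,\dots,t_a)$ count the tuples $(j_1,\dots,j_a)$ with independent gradients
whose walls $\{\Psi_{j_i}=t_i\}$ have a common point in $X$. The argument is related to the
packing lemma for crossing distance \cite{chazelle}.

\begin{lemma}[Slicing]
\label{lem:slice}
If $Y\subset X$ is finite and $\norm{\Psi(y)-\Psi(y')}_1>2k$ for distinct $y,y'\in Y$, then
$|Y|\le1+\sum_{a=1}^k\int\mathcal N_a(t)\dd t$.
\end{lemma}
\begin{proof}
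Induct on $k$. The case $|Y|\le1$, which includes $k=0$, is clear. Otherwise draw a segment
from each $y$ towards another point of $Y$, stopping when $\Psi$ has moved by $1$ in $\ell_1$.
Each $\Psi_j$ is monotone on the segment, so the walls crossing it transversally have measure
$1$. Thus $|Y|$ is the integral, over walls $W$, of the number of segments crossing $W$.
The crossing points on $W$ are more than $2(k-1)$ apart. Apply the induction hypothesis to
$X\cap W$ and integrate.
\end{proof}

We will apply these lemmas on $\R^{d+1}$ to the \emph{lifted scores}
$\ell_j(z,\eta)=s_j(z)-\eta$. The bound of Lemma~\ref{lem:count} then reads
$N^h\nu_1\nu_3\nu_5\cdots$.

\subsection{An auxiliary volume estimate}
Let $\Sigma(z)$ be the covariance matrix of the keys under $P(z)$. The Fisher volume
$\int\sqrt{\det\Sigma}$ also occurs in the study of random sparse polynomials, where the
results of \cite{burgisser} bound it by $O_d(N^d)$. We need the following estimate.

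\begin{lemma}
\label{lem:volume}
For distinct keys, $\int_{\R^d}\sqrt{\det\Sigma(z)}\dd z\lesssim(N\log2N)^h$.
\end{lemma}
\begin{proof}
For almost every $z$ the scores are distinct. Let $S_n$ be the set of the $\min\{n,N\}$
highest-scoring tokens, let $\bar\kappa_n$ be their $P$-weighted mean key, and put
\[
V_n=\sum_{j\in S_n}P_j(\kappa_j-\bar\kappa_n)(\kappa_j-\bar\kappa_n)\T,\qquad
J_n=\sqrt{\det V_n}-\sqrt{\det V_{n/2}} .
\]
Then $\sqrt{\det\Sigma}=\sum_nJ_n$, over the powers of two with $2\le n<2N$. It suffices to
prove $\int J_n\lesssim N^h(\log2n)^{h-1}$.

\emph{A pointwise bound.}
Replacing the centre $\bar\kappa_n$ by any other vector increases $V_n$ in the semidefinite
order. With $S'=S_n\setminus S_{n/2}$, this gives
\[
0\preceq V_n-V_{n/2}\preceq
\sum_{j\in S'}P_j(\kappa_j-\bar\kappa_{n/2})(\kappa_j-\bar\kappa_{n/2})\T .
\]
For $0\preceq A\preceq B$ we have $\det B-\det A\le\operatorname{tr}(\adj(B)(B-A))$.
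Indeed, congruence and continuity reduce this to $B=I$, where it says that
$1-\prod_i(1-x_i)\le\sum_ix_i$ for $x_i\in[0,1]$. In terms of the seminorm
$Q(x)=(x\T\adj(V_n)x)^{1/2}$, we obtain
\begin{equation}
J_n^2\le\det V_n-\det V_{n/2}\le\sum_{j\in S'}P_j\,Q(\kappa_j-\bar\kappa_{n/2})^2 .
\label{eq:increment}
\end{equation}

Let $\widetilde P$ be $P$ conditioned on $S_n$. At least $n/4$ tokens $l\in S_{n/2}$ have
$\widetilde P_l\le4/n$. Fix one, let $\theta$ be the power of two with
$\theta\le\widetilde P_l<2\theta$, and set $\xi_j=\sqrt\theta\,e^{(s_j-s_l)/2}$. Then
$\xi_j^2\le\widetilde P_j<2\xi_j^2$ on $S_n$, and $\xi_j\le\sqrt\theta$ on $S'$.
Also $\sum_{j\in S'}P_j\le n\theta$. Since $\widetilde P(S_{n/2})\ge1/2$,
\[
Q(\kappa_l-\bar\kappa_{n/2})\le4\sum_{j\in S_{n/2}}\xi_j^2\,Q(\kappa_j-\kappa_l).
\]
Write $\kappa_j-\bar\kappa_{n/2}=(\kappa_j-\kappa_l)+(\kappa_l-\bar\kappa_{n/2})$ in
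\eqref{eq:increment}. The triangle inequality yields
\[
J_n\lesssim\sum_{j\in S_n}\omega_\theta(\xi_j)\,\xi_j\,Q(\kappa_j-\kappa_l),\qquad
\omega_\theta(t)=\mathbf 1[t\le\sqrt\theta]+\sqrt{n\theta}\,t .
\]
For $x\ne0$, the quantity $x\T\adj(A)x$ is $\norm x_2^2$ times the determinant of $A$
compressed to $x^\perp$, so it is monotone in $A\succeq0$. Use
$V_n\preceq2\sum_{j\in S_n}\xi_j^2(\kappa_j-\kappa_l)(\kappa_j-\kappa_l)\T$, expand by
Cauchy--Binet, and average over the admissible $l$:
\[
J_n\lesssim\frac1n\sum_l\ \sum_{j_1,\dots,j_d\in S_n}\omega_\theta(\xi_{j_1})\,
\xi_{j_1}\cdots\xi_{j_d}\,
\bigl|\det(\kappa_{j_1}-\kappa_l,\dots,\kappa_{j_d}-\kappa_l)\bigr| .
\]

\emph{Integration.}
Fix $\theta$ and a tuple $(l,j_1,\dots,j_d)$ with nonzero determinant. The map
$z\mapsto t=(\xi_{j_1},\dots,\xi_{j_d})$ is injective, and its Jacobian is $2^{-d}$ times the
factor following $\omega_\theta$. We count the tuples that contribute at a given $\theta$ and
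$t\in(0,1]^d$. Their lifted gradients are independent. At the lifted point with
$\ell_l=\log\theta$, we have $\ell_j=2\log\xi_j$ for all $j$. If $t'$ is the value of $\xi$ at
a token of $S_n$, then at most $\nu(t')=\min\{n,4/t'^2\}$ tokens have $\xi_j\ge t'$.
The function $\nu$ is nonincreasing and $\nu(\sqrt\theta)=n$. The $d+1$ depths, in order of
increasing level, are therefore $n,\nu(t_{(1)}),\dots,\nu(t_{(d)})$. Lemma~\ref{lem:count} gives
\[
\int J_n\dd z\lesssim N^h\sum_{\theta\le4/n}\int_{(0,1]^d}\omega_\theta(t_1)\,
\nu(t_{(2)})\nu(t_{(4)})\cdots\nu(t_{(d)})\dd t .
\]
The product of depths is at most the sum, over perfect matchings of $\{1,\dots,d\}$, of
$\prod_{\{a,b\}}\nu(\max\{t_a,t_b\})$. Each resulting integral factors over the pairs, and
\[
\int_0^1\nu(\max\{t,t'\})\dd t'\lesssim\min\{\sqrt n,1/t\}.
\]
The pair containing $t_1$ thus contributes $\lesssim\sqrt{n\theta}$. Each of the other $h-1$
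pairs contributes $\lesssim\log2n$. Finally, $\sum\sqrt{n\theta}\lesssim1$ over the powers of
two $\theta\le4/n$.
\end{proof}

\subsection{Packing at a prescribed accuracy}
\label{sec:pack}
A volume bound does not control a packing, because a Hellinger ball can have arbitrarily small
Fisher volume. The covariance at a query can miss a token whose weight is tiny there but
rises very steeply. The next proof counts such queries separately.

\begin{proposition}[Scale-free packing]
\label{prop:pack}
For $0<\delta\le1$, every $\delta$-separated set $Y\subset\R^d$ satisfies
$|Y|\lesssim(N\log2N)^h\delta^{-d}$.
\end{proposition}
\begin{proof}
We may take $Y$ finite. Merging tokens with equal keys preserves $H$. Adding $d+1$ tokens with
sufficiently negative biases preserves the separation of $Y$. We may therefore assume that
the keys are distinct and affinely span $\R^d$.

Put $\alpha=(\delta/(10d))^2\le1/400$. For $z\in Y$ write $P_j=P_j(z)$ and
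$\bar\kappa=\sum_jP_j\kappa_j$. For a displacement $\zeta\in\R^d$, define
\[
\xi_j=\zeta\T(\kappa_j-\bar\kappa),\qquad
\Phi(\zeta)=\sum_jP_j(e^{\xi_j}-1-\xi_j),\qquad
E_z=\Bigl\{\zeta:\sum_jP_j\xi_j^2\le\alpha/4\Bigr\}.
\]
Then $P_j(z+\zeta)=P_je^{\xi_j}/(1+\Phi(\zeta))$, and so
$H(z,z+\zeta)^2\le\log(1+\Phi(\zeta))\le\Phi(\zeta)$. Call $z$ \emph{regular} if
$\Phi\le\alpha$ on $E_z$, and \emph{steep} otherwise.

\emph{Regular points.}
The ellipsoids $z+E_z$ of regular points are disjoint. By Cauchy--Binet,
\[
\det\Sigma(z+\zeta)=(1+\Phi(\zeta))^{-d-1}\sum_{|I|=d+1}
\det\Bigl(\tbinom{\kappa_j}{1}:j\in I\Bigr)^{2}\prod_{j\in I}P_je^{\xi_j}.
\]
The square root of the sum is log-convex in $\zeta$, hence convex. Its average over the
symmetric set $E_z$ is at least its value at zero. Since
$\sum_jP_j\xi_j^2=\zeta\T\Sigma(z)\zeta$, it follows that
\[
\int_{z+E_z}\sqrt{\det\Sigma}\gtrsim\operatorname{vol}(E_z)\sqrt{\det\Sigma(z)}\gtrsim\alpha^h .
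\]
By Lemma~\ref{lem:volume}, there are $\lesssim(N\log(2N)/\alpha)^h$ regular points.

\emph{A parallelogram for each steep point.}
For steep $z$, fix $\zeta\in E_z$ with $\Phi(\zeta)=\alpha$, and let $A=\{j:\xi_j>1\}$. We have
$e^x-1-x\le x^2$ for $x\le1$, and $e^x/4\le e^x-1-x\le e^x$ for $x>1$. Therefore
\begin{equation}
\tfrac34\alpha\le\sum_{j\in A}P_je^{\xi_j}\le4\alpha .
\label{eq:steep}
\end{equation}
On $\R^{d+1}$, put $w_j=e^{\ell_j}$ and $\Psi_j=\sqrt{1+w_j/\alpha}-1$. Let $R_z$ consist of the
points
\[
\bigl(z+\tau\zeta,\ \log Z(z)+\tau\zeta\T\bar\kappa+\beta\bigr),\quad
0\le\tau,\beta\le1,\qquad\text{at which}\quad w_j=P_je^{\tau\xi_j-\beta}.
\]
Convexity gives $\Phi(\tau\zeta)\le\alpha$. Hence $1/e\le\sum_jw_j\le2$ on $R_z$, and the
normalised vector $w/\sum_jw_j$ is within Hellinger distance $\sqrt\alpha$ of $P(z)$.

Points of different parallelograms $R_z$ and $R_{z'}$ satisfy
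\begin{equation}
\norm{\Psi-\Psi'}_1>2d .
\label{eq:apart}
\end{equation}
To see this, note that $w_j=\alpha(\Psi_j^2+2\Psi_j)$, so
$(\sqrt{w_j}-\sqrt{w_j'})^2\le\alpha\bigl(|\Psi_j-\Psi_j'|^2+2|\Psi_j-\Psi_j'|\bigr)$.
If \eqref{eq:apart} failed, we would have $\lVert\sqrt w-\sqrt{w'}\rVert_2^2\le6d^2\alpha$.
Normalisation multiplies this distance by at most $2\sqrt e$. This would give
$H(z,z')\le(2\sqrt{6e}\,d+2)\sqrt\alpha<\delta$.

\emph{Grouping the steep points.}
Let $\phi(t)=\sqrt{1+t}-1$ and $\chi(w)=(1+w/\alpha)^{1/4}-1$, so that
$\phi(\Psi_j)=\chi(w_j)$. The function $\chi$ is increasing and concave, with
\[
\chi(0)=0,\qquad\chi(w)\le\frac w{4\alpha},\qquad w\chi'(w)\ge\frac{\chi(w)}4 .
\]
Put $U_z=\sum_j\chi(P_j)$, and call a token $l$ \emph{slow} if $|\xi_l|\le1/4$. By Chebyshev's
inequality the other tokens have total mass at most $4\alpha$, so they contribute at most $1$
to $U_z$. By subadditivity the slow tokens contribute at least $\chi(1/2)>1$. Thus
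$1\le U_z\le1/\alpha$, and slow tokens supply at least half of $U_z$.

For a power of two $U\in[1,1/\alpha]$, let $Y_U$ be the set of steep points with
$U\le U_z<2U$. On $R_z$ we have $w_j\le eP_j$ for $j\notin A$. With \eqref{eq:steep}, this gives
$\sum_j\chi(w_j)\le eU_z+1$. For $z\in Y_U$, the parallelogram therefore lies in
\[
X=\Bigl\{\sum_jw_j\le2,\quad\sum_j\chi(w_j)\le8U\Bigr\}\subset\R^{d+1}.
\]
This set is closed and convex, because $(1+e^\ell/\alpha)^{1/4}$ is log-convex in $\ell$.

\emph{Two walls through each parallelogram.}
Let $z\in Y_U$. For $j\in A$ and $\gamma\in[1/2,1]$, take as first wall
$\{w_j=P_je^{\xi_j-\gamma}\}$. By \eqref{eq:steep}, its $\Psi$-level $t_1$ is at most $2$, and
these walls have total measure $\gtrsim1$. Such a wall contains the segment of $R_z$ from
$(\tau,\beta)=(1,\gamma)$ to $(1-\gamma/\xi_j,0)$. Along this segment, a slow token has
$w_l\ge e^{-5/4}P_l$, and $\log w_l$ increases by $\gamma(1-\xi_l/\xi_j)\ge3/8$. Hence
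$\phi(\Psi_l)=\chi(w_l)$ increases by $\gtrsim\chi(P_l)$. Summing over slow tokens, the second
walls $\{\Psi_l=t_2\}$ crossing the segment have measure $\gtrsim U$ when weighted by
$\phi'(t_2)$.

For a fixed pair of walls, each $z\in Y_U$ that produces this pair supplies a point of $R_z$ in
their intersection, an affine space of dimension $d-1$. These points satisfy \eqref{eq:apart}.
Apply Lemma~\ref{lem:slice} in that space and integrate over pairs. With $\mathcal N_a$
defined relative to $X$,
\begin{equation}
U\,|Y_U|\lesssim\sum_{a=2}^{d+1}\int\mathbf 1[t_1\le2]\,\phi'(t_2)\,\mathcal N_a(t)\dd t .
\label{eq:double}
\end{equation}

\emph{Counting the intersections.}
At a point of $X$, the number of tokens with $\Psi_j\ge t$ is at most
\[
\nu(t)=\min\Bigl\{N,\ \frac{8U}{\phi(t)},\ \frac2{\alpha t^2}\Bigr\}.
\]
Only levels up to $t_*=\max\{t:\nu(t)\ge1\}$ occur. The function $\phi'$ is decreasing, and
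$\phi'(0)=\sqrt3\,\phi'(2)$. So $t_1\le2$ implies
$\phi'(t_2)\le\sqrt3\,\phi'(\max\{t_1,t_2\})\le\sqrt3\,\phi'(t_{(2)})$. By
Lemma~\ref{lem:count}, the integrand in \eqref{eq:double} is
\[
\lesssim N^h\,\mathbf 1[t_{(1)}\le2]\,\nu(t_{(1)})\cdot\phi'(t_{(2)})\,\nu(t_{(3)})
\cdot\nu(t_{(5)})\cdots ,
\]
where factors with index above $a$ are omitted. Integrate over the sorted levels in the groups
$\{1\},\{2,3\},\{4,5\},\dots$, keeping only the order within each group. Use $\phi(t)\ge t/3$
on $[0,2]$ and $\phi(t)\le\sqrt t$. The first group, the second group and each later group
contribute, respectively,
\begin{gather*}
\int_0^2\nu\dd t\lesssim U\log2N,\qquad
\int_0^{t_*}\phi\,\nu\dd t\le\int_0^\infty\min\Bigl\{8U,\frac2{\alpha t^{3/2}}\Bigr\}\dd t
\lesssim\frac{(U\alpha)^{1/3}}\alpha,\\
\int_0^{t_*}t\,\nu\dd t\lesssim\frac{\log2N}\alpha .
\end{gather*}
If $a$ is even, the last group has one member. It contributes $\phi(t_*)\le8U$ when $a=2$, and
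$t_*\le\sqrt{2/\alpha}$ otherwise, so the same bounds apply. There are at most $h-1$ later
groups. Consequently
\[
|Y_U|\lesssim(U\alpha)^{1/3}\bigl(N\log(2N)/\alpha\bigr)^h .
\]
The sum over powers of two $U\le1/\alpha$ is geometric, which completes the proof.
\end{proof}

Importance sampling, as used for coresets in \cite{langberg}, replaces $\log N$ by the
logarithm of the accuracy when the bank is long.

\begin{proposition}[Long banks]
\label{prop:long}
For $0<\delta\le1$, every $\delta$-separated set $Y\subset\R^d$ satisfies
$|Y|\lesssim\bigl(N\log(2\min\{N,1/\delta\})\bigr)^h\delta^{-d}$.
\end{proposition}
\begin{proof}
Put $n=\lceil C\delta^{-5}\rceil$, with $C$ a large constant depending on $d$.
Proposition~\ref{prop:pack} suffices if $N\le n$, so assume $N>n$. Apply Lemma~\ref{lem:lists}
to the $N^2$ functions $\ell_j+\log(nN/l)$, $1\le j,l\le N$. At $(z,\log Z(z))$, such a function
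is nonnegative exactly when $l\le nNP_j(z)$, which holds for at most $nN$ pairs. Thus $Y$ splits
into $\lesssim(N/n)^h$ classes, each served by one list of at most $3nN$ pairs.

Fix a class. Let $m_j$ count the listed pairs with first entry $j$, and put
$\gamma_j=\min\{1,(m_j+1)/N\}$. Then $\sum_j\gamma_j\le4n$. If $\gamma_j<1$, then
$P_j(z)\le\gamma_j/n$ throughout the class. Retain token $j$ independently with probability
$\gamma_j$, and give it the score $s_j-\log\gamma_j$. With probability at least $1/2$, at most
$8n$ tokens remain. For $z,z'$ in the class, possibly equal, let
\[
B(z,z')=\sum_{j\ \mathrm{retained}}\sqrt{P_j(z)P_j(z')}\big/\gamma_j .
\]
Its mean is $1-H(z,z')^2/2$. Its random summands lie in $[0,1/n]$ and have total variance at
most $1/n$. By Bernstein's inequality, it deviates from its mean by more than $\delta^2/16$
with probability at most $2e^{-n\delta^4/768}$.

Let $K\lesssim(n\log2n)^h\delta^{-d}$ be the integer bound of Proposition~\ref{prop:pack} for
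$8n$ tokens and separation $\delta/2$. Suppose the class contains $K+1$ points. Since $K$ is
bounded by a polynomial in $C/\delta$, we have $2(K+1)^2e^{-n\delta^4/768}<1/2$ for large $C$.
Some sample of at most $8n$ tokens is then accurate on all pairs of these points. For distinct
points, its Hellinger distance $\widetilde H$ satisfies
\[
1-\frac{\widetilde H(z,z')^2}2=\frac{B(z,z')}{\sqrt{B(z,z)B(z',z')}}
\le\frac{1-7\delta^2/16}{1-\delta^2/16}<1-\frac{\delta^2}8 .
\]
The $K+1$ points are thus $\delta/2$-separated for the sample, a contradiction. Hence
$|Y|\lesssim(N/n)^hK\lesssim(N\log(2/\delta))^h\delta^{-d}$.
\end{proof}

\subsection{From Hellinger balls to anchors}
Return to the scores \eqref{eq:softmax}. The centre of a Hellinger ball need not be a good
anchor, since its divergence from other points of the ball can be arbitrarily large.
Nevertheless, one anchor per ball suffices.

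\begin{proposition}[A finite cover in divergence]
\label{prop:cover}
For $0<\eps\le1$ there are $\lesssim(N\Lambda/\eps)^h$ anchors, possibly with zero entries, such
that every $z\in\R^d$ has $\KL(\pi\Vert P(z))\le\eps$ for one of them.
\end{proposition}
\begin{proof}
Put $\delta^2=\eps/(32d)$. The closed $H$-balls of radius $\delta$ about a maximal
$\delta$-separated set cover $\R^d$, and Proposition~\ref{prop:long} bounds their number.
Fix one ball and $d+1$ points $z^0,\dots,z^d$ in it. Put
\[
\underline P_j=\min_aP_j(z^a),\qquad\beta=\sum_j\underline P_j,\qquad\pi=\underline P/\beta .
\]
For $P=P(z^a)$ we have
$\lVert\sqrt P-\sqrt{\underline P}\rVert_2^2\le\sum_bH(z^a,z^b)^2\le4d\delta^2=\eps/8$.
In particular, $\beta\ge1/4$. Now use $1-\beta+\beta\log\beta\ge0$, followed by
$x^2-1-2\log x\le2(x-1)^2$ for $x\ge1$:
\[
\beta\,\KL(\pi\Vert P)
\le\sum_j\Bigl(P_j-\underline P_j-\underline P_j\log\frac{P_j}{\underline P_j}\Bigr)
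\le2\bigl\lVert\sqrt P-\sqrt{\underline P}\bigr\rVert_2^2\le\frac\eps4 .
\]
Thus any $d+1$ of the compact convex sets
\[
\Bigl\{\sum_j\pi_j\kappa_j:\ \KL(\pi\Vert P(z))\le\eps\Bigr\}\subset\R^d,
\qquad z\text{ in the ball},
\]
have a common point. By Helly's theorem, all of them share a point $\kappa_*$. Among anchors
with mean key $\kappa_*$, choose one of maximal entropy. It minimises
$\KL(\pi\Vert P(z))=\log Z(z)-z\T\kappa_*+\sum_j\pi_j\log\pi_j$ among these anchors for every
$z$ at once. It therefore serves the whole ball.
\end{proof}

\section{Piecewise affine representability and optimal size}
\subsection{The number of matrices that reuse requires}
Consider a layer of $G$ heads with even widths $d_1+\dots+d_G=d$. Each head attends to $N$
tokens, whose values have diameter at most $1$ after output projection. Let $F(z)$ be the sum
of the head outputs, as a function of the concatenated rotated queries $z\in\R^d$.

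Let $K_\eps(F)$ be the least number of convex sets covering the unit ball such that, on each
set, $F$ is within $\eps$ of some affine map. The affine maps are unrestricted, so they include
frozen matrices from any anchor in any gauge. Convex cells include those of an affine argmax
and of a decision tree with linear tests. Some condition on the cells is needed: otherwise a
selector could evaluate a scalar $F$ itself and return one of $O(G/\eps)$ constants.

\begin{theorem}[Optimal dictionary size]
\label{thm:lower}
Every such layer has $K_\eps(F)\le C_d(N\Lambda/\eps)^{d/2}$ for $0<\eps\le1$. Conversely, for
any choice of even widths and all $N,\eps$ with $\min\{N,1/\eps\}$ sufficiently large in terms
of $d$, there is a layer with scalar values in $\{0,1\}$ for which
\begin{equation}
\boxed{\quad K_\eps(F)\ge c_d\,(N/\eps)^{d/2}\Lambda^G,\qquad c_d>0.\quad}
\label{eq:lower}
\end{equation}
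In this range, the worst case over layers of total width $d$ is therefore
$\Theta_d\bigl((N\Lambda/\eps)^{d/2}\bigr)$.
\end{theorem}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:main} to each head with error $\eps/G$, and
intersect the polyhedral argmax cells.

The lower bound uses widely spaced exponents, as Jindal et al.\ \cite{jindal} do for random
polynomials in one variable. Head $b$ has $h_b=d_b/2$ coordinate planes. Put
$N'=\lfloor N/h\rfloor$ and let $\Gamma>3$ be large. In each plane, place the keys
\[
-(\Gamma^l,\Gamma^{-l}),\qquad1\le l\le N',
\]
with value $1$ for even $l$ and $0$ for odd $l$. Pad each head to $N$ tokens with copies of the
key $-\Gamma^{2N}(1,\dots,1)$ and value $0$. RoPE rotations are invertible, so these rotated
keys can occur at any positions.

In each plane choose an even integer $i\ge2$ and an integer $n\ge4$ with $i+2n\le N'$.
These choices define a \emph{box} of queries, whose component in that plane is
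$(\xi\Gamma^{-i-2n},\xi'\Gamma^i)$ with $\xi,\xi'\in[1,3]$. Distinct boxes are disjoint.
Scaling the keys up and the queries down by a common factor puts all boxes in the unit ball
and leaves the scores unchanged.

Key $l$ has score $-\xi\Gamma^{l-i-2n}-\xi'\Gamma^{i-l}$. As $\Gamma\to\infty$, its
unnormalised weight tends to $1$ for $i<l<i+2n$, to $e^{-\xi'}$ and $e^{-\xi}$ at the two
ends, and to $0$ otherwise. The padding weights tend to $0$. Let $n_b$ be the sum of the
integers $n$ over the planes of head $b$. Uniformly on the box, that head's output tends to
\[
F_b=1-\frac{n_b}{W_b},\qquad W_b=2n_b-h_b+\sum_{c=1}^{d_b}e^{-\xi_c},
\]
where $\xi_c$ runs over the head's box coordinates. Fix $\Gamma$ so that $F$ is within $\eps$
of $\sum_bF_b$ on each of the finitely many boxes.

Differentiate along a displacement $\zeta=(\zeta_1,\dots,\zeta_G)$ in box coordinates. We have
\[
n_b\le W_b\le2n_b,\qquad W_b''\ge e^{-3}\norm{\zeta_b}_2^2,\qquad(W_b')^2\le h_bW_b'',
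\]
the last by Cauchy--Schwarz. Since $n_b\ge4h_b$,
\[
F_b''=\frac{n_b}{W_b^2}\Bigl(W_b''-\frac{2(W_b')^2}{W_b}\Bigr)
\ge\frac{W_b''}{8n_b}\ge\frac{\norm{\zeta_b}_2^2}{200\,n_b}.
\]
Suppose $F$ is within $\eps$ of an affine map on a segment of the box with displacement
$\zeta$. The mean of $\sum_bF_b$ at the endpoints then exceeds its midpoint value by at most
$4\eps$. This excess is at least one eighth of the minimum second derivative. Hence
\begin{equation}
\norm{\zeta_b}_2\le80\sqrt{n_b\eps}\qquad(1\le b\le G).
\label{eq:chord}
\end{equation}

Use only boxes in which every $n$ is at most $n_*=\lfloor c\min\{N,1/\eps\}\rfloor$. Here
$c>0$ is small enough, in terms of $d$, that the right side of \eqref{eq:chord} is below $1/2$
and $4n_*\le N'$. A convex cell meeting the central cube $[3/2,5/2]^d$ of a box cannot leave
that box, because a segment to its boundary would violate \eqref{eq:chord}. The cell has volume
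$\lesssim\prod_b(n_b\eps)^{h_b}$ in box coordinates. The central cube has volume $1$, so it needs
$\gtrsim\prod_b(n_b\eps)^{-h_b}$ cells, none of which meets another box.

For each $n$ there are $\gtrsim N$ choices of $i$ in each plane. Therefore
\[
K_\eps(F)\gtrsim\Bigl(\frac N\eps\Bigr)^h\prod_{b=1}^G\
\sum_{4\le n^{(1)},\dots,n^{(h_b)}\le n_*}\bigl(n^{(1)}+\dots+n^{(h_b)}\bigr)^{-h_b}.
\]
Each dyadic cube $[2^t,2^{t+1})^{h_b}$ within the range of summation contributes $\gtrsim1$.
Every sum is thus $\gtrsim\log n_*\gtrsim\Lambda$, which proves \eqref{eq:lower}. Taking
$G=d/2$ heads of width two matches the upper bound.
\end{proof}

\subsection{Scope of the bounds}
A positive tolerance in \eqref{eq:reuse} is unavoidable. If finitely many affine maps
reproduced a head on an open set, one would agree with the analytic readout on a set of
positive measure, and hence everywhere. The head would then be constant, by
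\cite[Proposition~3]{source}.

For one head, the worst-case dictionary size lies between constant multiples of
$(N/\eps)^{d/2}\Lambda$ and $(N/\eps)^{d/2}\Lambda^{d/2}$. These agree when $d=2$. In every
even width they give $\Theta(N^{d/2})$ for fixed small $\eps$, and $\Theta(\eps^{-d/2})$ for
fixed large $N$. We have not determined the power of $\Lambda$ for a single head of width
$d\ge4$.

These are worst-case statements about representation in fixed width, and they do not give a
practical method of cache compression. The lower bound uses keys of exponentially varying
size, so the banks of a trained model may need far fewer anchors.

\end{document}
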